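# A doubly logarithmic limit to privacy preservation by output masks in average consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamical privacy, the agents of a consensus network broadcast masked versions of their states, so that their initial states cannot be reconstructed exactly. On suitable graphs with $n$ nodes this protection withstands about $\sqrt n$ colluding agents. We show that protection against approximate reconstruction ends much earlier. Consider any fixed, publicly known, strongly connected and weight-balanced network, and any masks under which states and outputs converge to the average. Let the initial states be uncorrelated, with equal means and unit variances. For each of 99% of the agents, some $O(\log\log n+1/\epsilon)$ outputs determine its initial state with mean square error at most $\epsilon$, and a coalition of that size can overhear them. For $1/n\le\epsilon\le1/2$ this number of outputs is optimal up to a constant factor, in the worst case over networks with at most $n$ nodes. For independent Gaussian initial states we also construct networks and masks for which coalitions of size of order $(\log\log n)^{1/3}$ learn almost nothing about any single outsider.

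## 1 Introduction

Agents that compute an average can protect their initial states in several ways. Differentially private protocols give up exactness of the result [13], while cryptographic protocols require encrypted exchanges between pairs of agents [17]. A third option is to broadcast a perturbed state, with a perturbation that leaves the limit unchanged [12, 16]. Altafini [2] develops this option into a system-theoretic framework, in which each agent applies a private, time-varying *output mask*. The guarantee in [2] concerns a single curious agent. It assumes that no closed in-neighborhood contains another, and the level of privacy is measured by the initial offset of the mask, which can be arbitrarily large.

This paper asks how far that guarantee can be strengthened, when the graph, the weights and the masks may all be chosen for the purpose. We allow several agents to collude, and we measure privacy by their estimation error.

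The closest results are those of Mo and Murray [12] and of Rezazadeh and Kia [16]. They show that an initial state can be recovered exactly when the eavesdropper hears the victim and all its in-neighbors, and that otherwise it can be hidden. For a given graph, [12] also identifies the subspace that must be disclosed and the resulting error covariance. Reconstruction by coalitions in related protocols is studied in [5, 6].

For coalitions, exact recovery is thus a question about cover-free families, and its natural scale is $\sqrt n$. Wagner [20] proved that every undirected graph has a vertex whose neighbors are dominated by at most $\sqrt n$ other vertices. Erdős, Frankl and Füredi [7] conjectured that a $\tau$-cover-free family with more sets than points needs $(\tau+1)^2$ points. This was recently proved asymptotically by Huang and Liu [11] and exactly by Hu and Zhang [10]. For approximate recovery, we know of no earlier bound valid on all networks that improves on those for exact recovery.

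We show that the scale for approximate recovery is $\log\log n$. On every fixed, public, strongly connected and weight-balanced network, most initial states can each be estimated with relative mean square error $\epsilon$ from $O(\log\log n+1/\epsilon)$ outputs (Theorem 1). The initial states are assumed uncorrelated, with a common mean and variance. The estimator does not depend on the masks, so enlarging them or keeping their form secret has no effect on it.

Both terms of the bound are necessary. In particular, there are networks of size doubly exponential in $m$ on which suitable masks prevent any $m$ outputs from revealing more than a small part of any one Gaussian initial state (Theorem 2). A colluding agent hears many outputs, so coalitions are harder to resist. For them we obtain networks of size doubly exponential in the cube of the coalition size (Theorem 3). We do not know whether the cube is needed.

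The proof of Theorem 1 writes an initial state as a sum of observable edge flows, and splits these flows into $O(\log\log n)$ scales. At a typical agent, the flows of each scale lie close to a subspace of bounded dimension. To show this we test the balance equations against a convex function obtained from optimal transport, an idea borrowed from Serre's work on divergence-free tensors [18]. The constructions reverse this picture: each squaring of the network size creates one more large flow, which the eavesdropper has to cancel.

Section 2 fixes the notation and Section 3 reduces the problem to linear algebra. Section 4 contains the bound for arbitrary networks and Section 5 the constructions. All proofs are in the Appendix.

## 2 Preliminaries

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $e_i$ is the $i$-th unit vector. The letters $c,C$ denote positive absolute constants, and $C_\alpha$ a constant depending only on $\alpha$. Their values may change from line to line.

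A *network* consists of $n\ge2$ agents and weights $a_{ik}\ge0$, with $a_{ii}=0$. Agent $i$ receives the outputs of the agents in $\mathcal N_i=\{k:a_{ik}>0\}$, and we put $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. All networks are strongly connected and weight-balanced, the latter meaning $\sum_ka_{ik}=\sum_ka_{ki}$ for all $i$.

The Laplacian is given by $(Lx)_i=\sum_ka_{ik}(x_i-x_k)$. Its kernel is $\mathrm{span}(\mathbf 1)$, its range is $\mathbf 1^\perp$, and its proper principal minors are positive. For every positive diagonal $D$, the matrix $(L+D)^{-1}$ exists and is nonnegative.

For a set $\mathcal O$ of agents, let
$$\mathcal W_{\mathcal O}=\{w\in\mathbb R^n:(L^Tw)_k=0\ \text{ for all }k\notin\mathcal O\}.$$
Since $(L^Tw)_k=\sum_ia_{ik}(w_k-w_i)$, these are the functions harmonic outside $\mathcal O$ for the Markov chain that jumps from $k$ to $i$ at rate $a_{ik}$. The space $\mathcal W_\emptyset$ consists of the constants, and $\dim\mathcal W_{\mathcal O}=|\mathcal O|$ for $\mathcal O\neq\emptyset$.

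Conversely, every finite irreducible chain gives a network with the same graph and the same spaces $\mathcal W_{\mathcal O}$. It suffices to multiply the rates out of each state by the stationary probability of that state.

## 3 Problem formulation

### 3.1 Masked consensus and eavesdroppers

The masked consensus system of [2] is
$$\dot x=-Ly,\qquad y_i=h_i(t,x_i,\pi_i),\qquad x(0)=x_o. \tag{1}$$
The matrix $L$ is public, while the mask $h_i$ and its parameters $\pi_i$ are private. Put $\eta=\mathbf 1^Tx_o/n$.

We call the masks *admissible* if $y$ is locally integrable and both $x(t)$ and $y(t)$ converge to $\eta\mathbf 1$. The masks used for consensus in [2] are admissible. Our negative results use no other property, so they also cover masks that are random, correlated or have memory.

An eavesdropper records $y_k(t)$, $t\ge0$, for $k$ in a nonempty set $\mathcal O$. A *coalition* $\mathcal C$ of agents records the outputs in $\mathcal O_{\mathcal C}=\bigcup_{j\in\mathcal C}\bar{\mathcal N}_j$, and also knows the states and masks of its members.

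### 3.2 The residual error

**Definition 1.** The *residual error* of agent $i$ given $\mathcal O$ is
$$\mathcal E(i,\mathcal O)=\mathrm{dist}(e_i,\mathcal W_{\mathcal O})^2=1-\max\{w_i^2:w\in\mathcal W_{\mathcal O},\ \|w\|\le1\}.$$

The next proposition says that this is the best protection that masks can offer. It adapts the disclosed-subspace analysis of [12] to (1), and we claim no novelty for it.

**Proposition 1.** *Fix a network.*

*(a) Let the entries of $x_o$ be uncorrelated, with equal means and unit variances. Let $w$ be the orthogonal projection of $e_i$ on $\mathcal W_{\mathcal O}$. For all admissible masks, the estimate*
$$\hat x_{o,i}=\eta+\int_0^\infty\sum_{k\in\mathcal O}(L^Tw)_k\,y_k(t)\,dt \tag{2}$$
*is determined by the outputs in $\mathcal O$ and has mean square error $\mathcal E(i,\mathcal O)$.*

*(b) Let $x_o\sim N(0,I)$. Use the admissible additive masks $y_i=x_i+\gamma_ie^{-t}$, with $\gamma\sim N(0,\sigma^2I)$ independent of $x_o$. Given $\omega>0$, the following holds for all sufficiently large $\sigma$ and all $i,\mathcal O$. Every estimate of $x_{o,i}$ based on the outputs in $\mathcal O$, and on the states and masks of the agents $j$ with $\bar{\mathcal N}_j\subseteq\mathcal O$, has mean square error at least $\mathcal E(i,\mathcal O)-\omega$.*

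**Remark 1.** We have $\mathcal E(i,\mathcal O)=0$ if and only if $\bar{\mathcal N}_i\subseteq\mathcal O$. Hence Assumption 1 of [2] says precisely that $\mathcal E(i,\bar{\mathcal N}_j)>0$ for all $i\ne j$.

**Example 1.** Let $p$ be prime and $n=p^2+p+1$. By Singer's theorem [19], there is a set $\mathcal D\subset\mathbb Z_n$ of size $p+1$, containing $0$, such that each nonzero residue is a difference of two elements of $\mathcal D$ in exactly one way. Put $a_{ik}=1$ when $i-k\in\mathcal D\setminus\{0\}$, and $a_{ik}=0$ otherwise. Two distinct closed in-neighborhoods share exactly one agent, and the same holds for closed out-neighborhoods. Exact recovery of an outsider's state therefore takes $p+1>\sqrt n$ colluders.

**Example 2.** On the complete graph with unit weights, $\mathcal W_{\mathcal O}$ is spanned by $\mathbf 1$ and the vectors $e_k-e_l$ with $k,l\in\mathcal O$. Thus $\mathcal E(i,\mathcal O)$ equals $1/|\mathcal O|-1/n$ for $i\in\mathcal O$, and $1-1/n$ otherwise.

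## 4 Estimation of initial states in arbitrary networks

The main result places no restriction on the degrees, on the ratios between weights, or on the spectral gap.

**Theorem 1.** *Let $0<\alpha<1$. In every network with $n\ge16$ agents, all but at most $\alpha n$ agents $i$ have the following property. For each $0<\epsilon\le1$ there is a set $\mathcal O\subseteq\bar{\mathcal N}_i$, containing $i$, such that*
$$|\mathcal O|\le C_\alpha\Big(\log\log n+\frac1\epsilon\Big),\qquad \mathcal E(i,\mathcal O)\le\epsilon .$$

The outputs in $\mathcal O$ are heard by the coalition formed by $\mathcal O\setminus\{i\}$ and one out-neighbor of $i$. Proposition 1(a) then gives the following.

**Corollary 1.** *Let $x_o$ be as in Proposition 1(a). For each of the agents $i$ in Theorem 1, some coalition of at most $C_\alpha(\log\log n+1/\epsilon)$ other agents estimates $x_{o,i}$ with mean square error at most $\epsilon$, whichever admissible masks are used.*

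**Remark 2.** The coalition and the coefficients in (2) are chosen from $L$, $i$ and $\epsilon$ before the system is run. The value of the estimate is the same for all admissible masks. In particular, it is unaffected by the offsets $|y_i(0)-x_{o,i}|$ that define the privacy level in [2].

## 5 Networks that resist eavesdropping

The term $\log\log n$ in Theorem 1 cannot be lowered, even if the eavesdropper only wants to remove a small fraction of the variance of a single agent.

**Theorem 2.** *For every integer $m\ge1$ and every $0<\epsilon\le1/2$ there is a network with*
$$n\le(1/\epsilon)^{2^{Cm}}$$
*in which $\mathcal E(i,\mathcal O)\ge1-\epsilon$ for all agents $i$ and all sets $\mathcal O$ with $|\mathcal O|\le m$.*

### 5.1 Application to coalitions

Theorem 2 does not apply directly to coalitions, since every agent in such a network hears more than $m$ outputs. Combining its construction with Example 1 overcomes this.

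**Theorem 3.** *For every integer $\tau\ge1$ and every $0<\epsilon\le1/2$ there is a network with*
$$n\le(1/\epsilon)^{2^{C\tau^3}}$$
*in which $\mathcal E(i,\mathcal O_{\mathcal C})\ge1-\epsilon$ for all coalitions $\mathcal C$ with $|\mathcal C|\le\tau$ and all $i\notin\mathcal C$.*

These networks satisfy Assumption 1 of [2], by Remark 1. By Proposition 1(b), independently drawn additive masks come arbitrarily close to the errors in Theorems 2 and 3, against all estimators, when $x_o\sim N(0,I)$.

Let $m^*(n,\epsilon)$ be the least $m$ such that every network with at most $n$ agents has $\mathcal E(i,\mathcal O)\le\epsilon$ for some $i$ and some nonempty $\mathcal O$ with $|\mathcal O|\le m$. Define $\tau^*(n,\epsilon)$ in the same way, using the size of a coalition that does not contain $i$.

**Corollary 2.** *For $n\ge16$ and $1/n\le\epsilon\le1/2$,*
$$c\Big(\log\log n+\frac1\epsilon\Big)\le m^*(n,\epsilon)\le C\Big(\log\log n+\frac1\epsilon\Big)$$
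*and*
$$c(\log\log n)^{1/3}\le\tau^*(n,\epsilon)\le m^*(n,\epsilon).$$

**Remark 3.** The networks of this section are directed, and their weights have widely separated magnitudes. Their purpose is to show how tight Theorem 1 is, and we do not propose them as practical designs.

## 6 Conclusions

In masked average consensus, preventing exact reconstruction and preventing accurate estimation have very different costs. Against $\tau$ colluders, the first can be achieved with $O(\tau^2)$ agents. For a fixed error level and large $\tau$, the second requires at least $\exp\exp(c\tau)$ agents, and $\exp\exp(C\tau^3)$ suffice for Gaussian data.

When the eavesdropper is measured by the number of outputs it hears, our bounds match up to constant factors. For coalitions, the correct power of $\log\log n$ lies between $1/3$ and $1$ and remains open. Theorem 1 relies on a fixed public Laplacian and on each agent sending the same signal to all its out-neighbors. It does not apply to switching graphs, secret weights or private pairwise channels.

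## Appendix

### A.1 Auxiliary lemmas

Lemmas 1–5 are used for Theorem 1, and Lemmas 6 and 7 for Theorems 2 and 3.

We say that a convex function $\Phi$ on a Euclidean space has an *$(r,\nu)$-corner* at $U$ if there are a vector $g$ and a subspace $F$, with $\dim F\le\nu$, such that
$$\Phi(U')\ge\Phi(U)+\langle g,U'-U\rangle+r\,\mathrm{dist}(U'-U,F)\quad\text{for all }U'. \tag{3}$$
The first lemma uses the variational construction of polyhedral cells of equal measure [3].

**Lemma 1.** *Let $M\ge3$, $0<r\le1/e$ and $\nu=2\log M/\log(1/r)$. Given at most $M$ points, there is a convex function $\Phi$ with an $(r,\nu)$-corner at each of them, with $\Phi(0)=0$ and Lipschitz constant at most $\Lambda=1+\sqrt{2\log M}$.*

**Proof.** Let $U_1,\dots,U_{M'}$ be the distinct points and let $\xi$ be a standard Gaussian vector. The function
$$\phi\mapsto\mathbb E\max_i\big(\langle\xi,U_i\rangle-\phi_i\big)+\frac1{M'}\sum_i\phi_i$$
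is unchanged when a constant is added to all $\phi_i$. On $\sum_i\phi_i=0$ it is at least $-\min_i\phi_i$, so it has a minimizer $\phi$. Ties in the maximum have probability zero, so the function is differentiable. Vanishing of its gradient says that each polyhedron
$$Z_i=\{\xi:\ \langle\xi,U_k-U_i\rangle\le\phi_k-\phi_i\ \text{ for all }k\}$$
has Gaussian measure $1/M'$.

Let $g_i$ and $\Sigma_i$ be the mean and covariance of $\xi$ conditioned on $Z_i$. This conditional law has relative entropy $\log M'$ with respect to the law of $\xi$. Gaussians maximize entropy for a given covariance, hence
$$2\log M\ge\|g_i\|^2+\sum_\lambda(\lambda-1-\log\lambda),$$
where $\lambda$ runs over the eigenvalues of $\Sigma_i$. Each summand is nonnegative, and is at least $\log(1/r)$ when $\lambda\le r^2$. Thus $\|g_i\|\le\sqrt{2\log M}$, and the eigenvectors with $\lambda\le r^2$ span a space $F_i$ of dimension at most $\nu$.

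Conditioned on $Z_i$, the variable $W=\phi_k-\phi_i-\langle\xi,U_k-U_i\rangle$ is nonnegative. As an affine image of a log-concave vector, it has a log-concave tail $T(a)=\mathbb P(W\ge a)$ [15]. Since $T(0)=1$, we get $T(a+b)\le T(a)T(b)$ for $a,b\ge0$. Integrating over $a$ and $b$ gives $\mathbb EW^2\le2(\mathbb EW)^2$. Therefore
$$\mathbb EW\ge\sqrt{\mathrm{Var}\,W}\ge r\,\mathrm{dist}(U_k-U_i,F_i).$$

This says that $\phi_k\ge\psi_i(U_k)$, where
$$\psi_i(U)=\phi_i+\langle g_i,U-U_i\rangle+r\,\mathrm{dist}(U-U_i,F_i).$$
So $\Phi=\max_i\psi_i$ is convex and $\Lambda$-Lipschitz, and $\Phi(U_i)=\phi_i$. This gives (3) at every $U_i$. Finally, subtract $\Phi(0)$. ∎

The next lemma replaces the total number of points by a local count. It uses the ball-growing partition of [4].

**Lemma 2.** *Let $M,r,\nu$ be as in Lemma 1 and let $0<\beta\le1$. Let $U_i$, $i\in I$, be finitely many nonzero vectors, and put $\hat U_i=U_i/\|U_i\|$. Suppose that for each $i\in I$ at most $M$ indices $k\in I$ satisfy $\|\hat U_k-\hat U_i\|\le1$. Then some convex function with Lipschitz constant at most $C\beta^{-2}\log^3M$ has an $(r,\nu)$-corner at $U_i$ for all but at most $\beta|I|$ indices $i$.*

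**Proof.** Put $J=\lceil\log M/\log(1+\beta)\rceil$, and measure the distance between indices by $\|\hat U_i-\hat U_k\|$. Pick a remaining index, and let $b_j$ count the remaining indices within distance $j/J$ of it. Since $b_0\ge1$ and $b_J\le M$, some $j<J$ has $b_{j+1}\le(1+\beta)b_j$. Remove the ball of radius $j/J$ as a cluster, discard the rest of the ball of radius $(j+1)/J$, and repeat.

At most $\beta|I|$ indices are discarded. Each cluster has at most $M$ members, and different clusters are more than $1/J$ apart.

Apply Lemma 1 to each cluster. For a retained index $i$, let $\psi_i$ be the right side of (3) at $U_i$, for the function of its cluster. Define
$$\Phi(U)=\max_{i\text{ retained}}\big(4\Lambda J^2\langle\hat U_i,U\rangle+\psi_i(U)\big).$$

We claim that at $U=U_k$, with $k$ retained, the maximum is attained by $i=k$. Within the cluster of $k$, this choice maximizes both terms. For $i$ in another cluster we have $\langle\hat U_i,\hat U_k\rangle\le1-1/(2J^2)$, so the first term is smaller by at least $2\Lambda\|U_k\|$. The second term is larger by at most this amount, because $\psi_i(U_k)\le\Lambda\|U_k\|$ and $\psi_k(U_k)\ge-\Lambda\|U_k\|$.

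Hence $\Phi$ has the required corners. Its Lipschitz constant is at most $5\Lambda J^2\le C\beta^{-2}\log^3M$. ∎

For a matrix $X$, write $X_i$ for its rows, regarded as vectors, and put $\|X\|_{2,1}=\sum_i\|X_i\|$.

**Lemma 3.** *Let $U$ be a matrix with $n$ rows. Let $\Phi$ be convex and $\Lambda$-Lipschitz, and suppose that (3) holds at $U_i$ with subspace $F_i$ for each $i\in I$. Then*
$$r\sum_{i\in I}\sum_ka_{ik}\,\mathrm{dist}(U_i-U_k,F_i)\le\Lambda\|LU\|_{2,1}.$$

**Proof.** For $i\in I$ use (3) at $U_i$ with $U'=U_k$. For $i\notin I$ use the ordinary subgradient inequality. In both cases the subgradient $g_i$ has norm at most $\Lambda$. Multiply by $a_{ik}$ and sum over $i$ and $k$. Weight balance gives $\sum_{i,k}a_{ik}(\Phi(U_k)-\Phi(U_i))=0$. So the left side of the claim is at most $\sum_i\langle g_i,(LU)_i\rangle$. ∎

The scales are defined by a log-determinant normalization, in the manner of [8].

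**Lemma 4.** *For $1/n<\rho<1$ there is a positive diagonal $D$ such that $P=D(L+D)^{-1}$ is nonnegative, has column sums $1$, and satisfies $P_{ik}\le P_{ii}=\rho$ for all $i,k$.*

**Proof.** Write $D=\mathrm{diag}(e^{\lambda_i})$ and consider $f(\lambda)=\log\det(L+D)-\rho\sum_i\lambda_i$. Expanding the determinant in principal minors of $L$ gives
$$f(\lambda)\ge\max_{A\ne\emptyset}\sum_{i\in A}\lambda_i-\rho\sum_i\lambda_i-\mathrm{const}.$$
The nonconstant part is at least $\min(\rho,1-\rho)\|\lambda\|_1$ if some $\lambda_i\ge0$, and at least $(\rho-1/n)\|\lambda\|_1$ otherwise. So $f$ has a minimizer, and there $\partial f/\partial\lambda_i=P_{ii}-\rho=0$.

The column sums follow from $\mathbf 1^T(L+D)=\mathbf 1^TD$. Row $i$ of $(L+D)^{-1}$ is a nonzero nonnegative vector $g$ with $(L^T+D)g=e_i$. At an index $k$ where $g$ is largest, $((L^T+D)g)_k>0$. This forces $k=i$, and so $P_{ik}\le P_{ii}$ for all $k$. ∎

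The following lemma combines maximal-volume selection [9] with Maurey's sampling argument [14].

**Lemma 5.** *Let $\nu,q\ge1$ be integers. Suppose finitely many vectors $z_k$ satisfy $\sum_k\mathrm{dist}(z_k,F)<B$, where $\dim F\le\nu$. Then at most $2\nu+q$ of them span a space within distance $2B/\sqrt q$ of $\sum_kz_k$.*

**Proof.** We may assume that the $z_k$ span at least $2\nu$ dimensions. Choose $b_k>\mathrm{dist}(z_k,F)$ with $\sum_kb_k=B$, and put $v_k=z_k/b_k$. Let the columns of $Z$ be $2\nu$ of the $v_k$ spanning the largest possible volume.

Each column is within distance $1$ of $F$, so the squares of the $\nu$ smallest singular values of $Z$ sum to at most $2\nu$. By Cauchy–Schwarz, $\mathrm{tr}(Z^TZ)^{-1}\ge\nu/2$. The diagonal entries of $(Z^TZ)^{-1}$ are the inverse squared distances from each column to the span of the others. Hence some column is within distance $2$ of the span $E$ of the others. By maximality of the volume, every $v_k$ is within distance $2$ of $E$.

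Now sample $q$ indices independently with probabilities $b_k/B$. The sample mean of the vectors $Bv_k$ has expectation $\sum_kz_k$. Its projection on $E^\perp$ has mean square deviation at most $4B^2/q$. Some sample achieves this bound, and we add its vectors to those spanning $E$. ∎

For the constructions, fix integers $m,d\ge1$. A *colored chain* is a finite irreducible continuous-time Markov chain whose states have colors in $\mathbb Z_d$. A color is *$\theta$-large* for a function $w$ if $|w|\ge\theta$ at some state of that color. A colored chain has property $\mathrm P(\theta,\lambda)$ if both of the following hold:

- Every color has more than $\theta^{-2}$ states.
- Whenever $|\mathcal O|\le m$, each $w\in\mathcal W_{\mathcal O}$ with $\|w\|\le1$ has at most $\lambda|\mathcal O|$ colors that are $\theta$-large.

**Lemma 6.** *Let $\Gamma$ have $N$ states and property $\mathrm P(\theta,\lambda)$, with $0<\theta\le1$ and $\lambda>0$. Put $\ell=\lceil6/\lambda\rceil$. There is a chain $\Gamma'$ with property $\mathrm P(2m\theta,3\lambda/4)$ and*
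$$\log|\Gamma'|\le Cm^24^{d\ell}\log N.$$
*It is obtained from disjoint copies of $\Gamma$ by adding transitions. All added transitions start at states of color $0$, and at most $\ell$ of them end at any given state.*

**Proof.** There will be $h=d\ell$ levels. Give level $s$ a color $a(s)$, using each color $\ell$ times. Let $\Pi_a$ be the orthogonal projection of $\mathbb R^\Gamma$ on the vectors that are supported on color $a$ and sum to zero.

*Step 1: test vectors.* A *pattern* consists of nonempty sets $\mathcal O_1,\dots,\mathcal O_u\subseteq\Gamma$ with $\mu=\sum_z|\mathcal O_z|\le m$, together with subsets $H_1,\dots,H_h$ of $\{1,\dots,u\}$. There are at most $K=(Nm+1)^m2^{mh}$ patterns. Put
$$\zeta=\frac1{2K\sqrt N},\qquad T=\big\lceil2h^3m(\zeta\theta)^{-4}\big\rceil .$$

We choose unit vectors $J_s$ in the range of $\Pi_{a(s)}$, for $s=1,\dots,h$ in order. For each pattern, define on the $\mu$-dimensional space $\bigoplus_z\mathcal W_{\mathcal O_z}(\Gamma)$
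$$A_sw=\Pi_{a(s)}\sum_{z\in H_s}w_z,\qquad q_s(w)=\|w\|^2+T\sum_{j\le s}\langle J_j,A_jw\rangle^2 .$$
Call level $s$ *active* for the pattern if some $w$ has $q_{s-1}(w)\le h$ and $\|A_sw\|\ge\theta$. This depends only on $J_1,\dots,J_{s-1}$. Fix one such $w$ for each pattern for which $s$ is active.

A uniformly random unit vector $J$ in a space of dimension at most $N$ satisfies $|\langle J,v\rangle|<\zeta\|v\|$ with probability at most $\zeta\sqrt N$, for each $v$ in that space. By a union bound, we can choose $J_s$ so that $|\langle J_s,A_sw\rangle|\ge\zeta\theta$ for all the fixed $w$.

We count active levels by a determinant argument of the kind used in [1]. At an active level, the rank-one update formula gives
$$\frac{\det q_s}{\det q_{s-1}}=1+T\max_{w\ne0}\frac{\langle J_s,A_sw\rangle^2}{q_{s-1}(w)}\ge\frac{T\zeta^2\theta^2}{h}\ge\sqrt{1+Thm}.$$
At the other levels the ratio is at least $1$. Also $\det q_0=1$, and $\|A_sw\|^2\le m\|w\|^2$ gives $\det q_h\le(1+Thm)^\mu$. Consequently,
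$$\text{every pattern has at most }2\mu\text{ active levels.} \tag{4}$$

*Step 2: the chain.* Put $V_0=1$, $R_s=8TV_{s-1}$ and $V_s=R_sV_{s-1}$. The state space of $\Gamma'$ is $\Gamma\times\mathbb Z_{R_1}\times\dots\times\mathbb Z_{R_h}$, with colors inherited from $\Gamma$. We have $8TV_h=(8T)^{2^h}$. Since $\theta^{-2}<N$, we also have $\log(8T)\le Cm^2h\log N$, and the size bound follows.

An *$s$-block* is obtained by fixing the last $h-s$ coordinates. The $0$-blocks are the copies of $\Gamma$, and they keep their transitions. An $s$-block is a ring of $R_s$ blocks of level $s-1$.

In each $(s-1)$-block choose one state of color $0$. From it, add transitions of level $s$ as follows, for each $v\in\Gamma$:

- If $J_s(v)>0$, jump to each copy of $v$ in the next block of the ring at rate $\kappa_sJ_s(v)$.
- If $J_s(v)<0$, jump to each copy of $v$ in the previous block at rate $\kappa_s|J_s(v)|$.

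The two directions have equal total rates, because $J_s$ sums to zero. For positive $\kappa_s$ the chain is irreducible. A state receives at most one added transition for each level of its color.

Given $\omega>0$, choose $\kappa_1,\kappa_2,\dots,\kappa_h\le\omega$ successively, so small that the following holds for every $s$. Started anywhere in an $s$-block, the chain reaches any prescribed $(s-1)$-block of it before making a jump of level above $s$, with probability at least $1-\omega$. This is possible because an $s$-block with its transitions of level at most $s$ is a finite irreducible chain.

*Step 3: limits of harmonic functions.* Suppose that $\mathrm P(2m\theta,3\lambda/4)$ fails for every $\omega$. The condition on the color classes is inherited from $\Gamma$, so it is the second condition that fails. Let $\omega\to0$ along a subsequence on which the offending set $\mathcal O$ and the large colors are fixed, and the offending functions converge. The limit $w$ has $\|w\|\le1$ and more than $3\lambda\mu/4$ colors that are $2m\theta$-large, where $\mu=|\mathcal O|\le m$.

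Let $w_z$ and $\mathcal O_z$ be the restrictions of $w$ and $\mathcal O$ to the copy $z$. The added rates tend to zero, so $w_z\in\mathcal W_{\mathcal O_z}(\Gamma)$. Call a block *occupied* if it meets $\mathcal O$. On an unoccupied copy, $w_z$ is constant and hence orthogonal to every $J_s$.

Suppose $B$ is the only occupied $(s-1)$-block in its $s$-block. In the limit, the chain started in another block of this ring performs a symmetric random walk on the ring until it enters $B$. Let $w^+$ and $w^-$ be the means of $w$ under the landing distributions of a forward and a backward jump into $B$. By optional stopping, $w$ equals $w^-+(j/R_s)(w^+-w^-)$ throughout the $j$-th block after $B$, for $1\le j<R_s$. Moreover
$$w^+-w^-=\frac{2\langle J_s,\bar w_B\rangle}{V_{s-1}\|J_s\|_1},\qquad\text{where }\ \bar w_B=\sum_{z\subseteq B\text{ occupied}}w_z .$$

For $R\ge4$ and real $a,\Delta$, we have $\sum_{j=1}^{R-1}(a+j\Delta/R)^2\ge R\Delta^2/32$. Each block of the ring has $NV_{s-1}$ states, and $\|J_s\|_1^2\le N$. Therefore
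$$1\ge\|w\|^2\ge\frac{R_s}{8V_{s-1}}\langle J_s,\bar w_B\rangle^2=T\langle J_s,\bar w_B\rangle^2. \tag{5}$$

*Step 4: counting large colors.* Let $n_a$ be the number of copies $z$ such that color $a$ is $\theta$-large for $w_z$. Property $\mathrm P(\theta,\lambda)$, applied to each copy, gives $\sum_an_a\le\lambda\mu$. Call $a$ *isolated* if it is $2m\theta$-large for $w$ and $n_a=1$. The corresponding copy $z_a$ is then occupied.

Call level $s$ *split* if some $s$-block contains two occupied $(s-1)$-blocks. The number of occupied blocks drops at each split level, so there are at most $\mu$ split levels.

Form a pattern from the sets $\mathcal O_z$ of the occupied copies. If $s$ is not split and $a(s)$ is isolated, let $H_s$ consist of the occupied copies in the $(s-1)$-block containing $z_{a(s)}$. Otherwise put $H_s=\emptyset$. By (5), the restriction of $w$ to the occupied copies satisfies $q_{s-1}(w)\le s\le h$ for all $s$.

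Suppose $H_s\ne\emptyset$, and take a state $v$ of color $a(s)$ with $|w_{z_{a(s)}}(v)|\ge2m\theta$. Every other copy has $|w_z(v)|<\theta$. The mean of $\sum_{z\in H_s}w_z$ over this color has modulus at most $\sqrt m\,\theta$, since the color has more than $\theta^{-2}$ states. Thus
$$|(A_sw)(v)|\ge\big(2m-(m-1)-\sqrt m\big)\theta\ge\theta,$$
and $s$ is active.

So every level with an isolated color is split or active. By (4), there are at most $3\mu/\ell\le\lambda\mu/2$ isolated colors. Every other $2m\theta$-large color has $n_a\ge2$. The number of $2m\theta$-large colors is therefore at most $(\lambda\mu+\lambda\mu/2)/2=3\lambda\mu/4$. This contradicts the choice of $w$. ∎

**Lemma 7.** *Let $g\ge2$ and $0<\theta\le1$. Put $b=\lceil\log(dg)/\log(4/3)\rceil$ and $\theta_0=\theta(2m)^{-b}$. Let $\Gamma_0$ be a colored chain with $\lfloor\theta_0^{-2}\rfloor+1$ states of each color. By adding transitions to disjoint copies of $\Gamma_0$, one can obtain a chain with property $\mathrm P(\theta,1/g)$ whose number $n$ of states satisfies*
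$$\log n\le(Cm^2)^b\,4^{d(b+24g)}\log(2d\theta_0^{-2}). \tag{6}$$
*All added transitions start at color $0$, and at most $b+24g$ of them end at any given state.*

**Proof.** The chain $\Gamma_0$ has property $\mathrm P(\theta_0,d)$, since a constant function of norm at most $1$ has no $\theta_0$-large color. Apply Lemma 6 with $\lambda_j=d(3/4)^j$ for $j=0,\dots,b-1$. We have $\lambda_b\le1/g<\lambda_{b-1}$. Summing a geometric series gives $\sum_{j<b}\lceil6/\lambda_j\rceil\le b+24g$, and all the claims follow. ∎

### A.2 Proof of Proposition 1

(a) We have $e_i-w\perp\mathbf 1$, because $\mathbf 1\in\mathcal W_{\mathcal O}$. Hence $w^Tx(t)\to\eta$. Integrating $w^T\dot x=-(L^Tw)^Ty$ shows that (2) converges, as an improper integral, to $w^Tx_o$. The value $\eta$ is the limit of any recorded output. The error $(e_i-w)^Tx_o$ has mean zero and variance $\|e_i-w\|^2$.

(b) The system is $\dot x=-Lx-L\gamma e^{-t}$. It conserves the average, and $-L$ is Hurwitz on $\mathbf 1^\perp$, so the masks are admissible.

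Assume $\mathcal E=\mathcal E(i,\mathcal O)>0$, and let $z$ be the projection of $e_i$ on $\mathcal W_{\mathcal O}^\perp$. Then $z_i=\|z\|^2=\mathcal E$, and $z=Lv$ for some $v$ vanishing on $\mathcal O$.

Adding $(z,v-z)$ to $(x_o,\gamma)$ adds $ze^{-t}$ to $x$ and $ve^{-t}$ to $y$. If $\bar{\mathcal N}_j\subseteq\mathcal O$, then $z_j=v_j=0$. So the available data are unchanged when the standard Gaussian vector $(x_o,\gamma/\sigma)$ is translated along $(z,(v-z)/\sigma)$. They are therefore a function of its projection orthogonal to that direction, which is independent of the remaining component. It follows that every estimate has mean square error at least
$$\frac{\mathcal E^2}{\mathcal E+\|v-z\|^2/\sigma^2}.$$
This tends to $\mathcal E$ as $\sigma\to\infty$, and there are finitely many pairs $(i,\mathcal O)$. ∎

### A.3 Proof of Theorem 1

*Step 1: decomposition into scales.* Put $\rho_0=1$ and $\rho_s=\exp(-2^s)$ for $s\ge1$. Let $S$ be the largest integer with $\rho_S>1/n$. Then $1\le S\le C\log\log n$ and $\log n\le2^{S+1}$.

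For $1\le s\le S$, take $D_s$ and $P_s$ from Lemma 4 with $\rho=\rho_s$. Put $Q_0=I$ and $Q_s=P_sQ_{s-1}$. The columns of $P_s$ and $Q_s$ are probability vectors with entries at most $\rho_s$. The squared Frobenius norms of these matrices are thus at most $n\rho_s$, and Cauchy–Schwarz gives
$$\|P_s\|_{2,1}\le n\sqrt{\rho_s},\qquad\|Q_s\|_{2,1}\le n\sqrt{\rho_s}. \tag{7}$$
The second bound also holds for $s=0$.

For $1\le s\le S$ define $U^s=(L+D_s)^{-1}Q_{s-1}$, so that $LU^s=Q_{s-1}-Q_s$. Let $U^{S+1}$ solve $LU^{S+1}=Q_S-\mathbf 1\mathbf 1^T/n$. A solution exists because the columns on the right sum to zero. The matrix $U=\sum_sU^s$ satisfies $LU=I-\mathbf 1\mathbf 1^T/n$, that is,
$$e_i=\frac1n\mathbf 1+\sum_ka_{ik}(U_i-U_k). \tag{8}$$

Since $L(UL-I)=0$, the columns of $UL-I$ are constant. Hence $L^T(U_i-U_k)=e_i-e_k$, and so
$$U_i-U_k\in\mathcal W_{\mathcal O}\quad\text{whenever }i,k\in\mathcal O. \tag{9}$$

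*Step 2: one scale.* For $1\le s\le S+1$ put $\beta_s=\alpha2^{-s}/3$ and $r_s=e^{-1}\rho_{s-1}^{1/4}$. Note that $\log(1/r_s)\ge2^s/8$. We claim that all but at most $3\beta_sn$ agents $i$ have a subspace $F_i^s$ with
$$\dim F_i^s\le C_\alpha,\qquad\sum_ka_{ik}\,\mathrm{dist}(U_i^s-U_k^s,F_i^s)\le C_\alpha2^{6s}\rho_{s-1}^{1/4}. \tag{10}$$

First let $s\le S$. To separate the directions of the rows, we append $n$ columns to $U^s$:
$$\tilde U=(L+D_s)^{-1}\big[\,Q_{s-1}\ \ \sqrt{\rho_{s-1}}\,I\,\big].$$
Then $L\tilde U=[\,Q_{s-1}-Q_s\ \ \sqrt{\rho_{s-1}}(I-P_s)\,]$, and (7) gives $\|L\tilde U\|_{2,1}\le4n\sqrt{\rho_{s-1}}$.

The rows of $\tilde U$ are positive multiples of the rows of $Y=D_s\tilde U=[\,Q_s\ \ \sqrt{\rho_{s-1}}P_s\,]$. These rows are nonnegative and satisfy
$$\|Y_i\|^2\ge\rho_{s-1}\rho_s^2\ge\rho_s^3,\qquad\sum_{i,k}\langle Y_i,Y_k\rangle=\Big\|\sum_iY_i\Big\|^2\le2n.$$
Unit vectors at distance at most $1$ have inner product at least $1/2$. So at most $4n\rho_s^{-3}$ ordered pairs of normalized rows are that close. By Markov's inequality, all but at most $\beta_sn$ rows are that close to at most $M_s=4\rho_s^{-3}/\beta_s$ rows. We have $\log M_s\le C_\alpha2^s$.

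Apply Lemma 2 to these rows of $\tilde U$, with parameters $M_s,r_s,\beta_s$. It gives a convex function with Lipschitz constant at most $C_\alpha2^{5s}$ and with $(r_s,C_\alpha)$-corners at all but at most $2\beta_sn$ rows of $\tilde U$. Now use Lemma 3 and Markov's inequality. After excluding at most $\beta_sn$ further agents, each weighted sum of distances is at most
$$\frac{C_\alpha2^{5s}\cdot4\sqrt{\rho_{s-1}}}{r_s\beta_s}\le C_\alpha2^{6s}\rho_{s-1}^{1/4}.$$
Projecting the rows and the subspaces on the first $n$ coordinates proves (10).

For $s=S+1$, apply Lemma 1 directly to the rows of $U^{S+1}$, with $M=n$ and $r=r_s$. Here $\log M\le2^s$, and $\|LU^{S+1}\|_{2,1}\le n\sqrt{\rho_S}+\sqrt n\le2n\sqrt{\rho_S}$. Lemma 3 and Markov's inequality again give (10).

*Step 3: selecting the outputs.* Since $\sum_s3\beta_s\le\alpha$, all but at most $\alpha n$ agents satisfy (10) at every scale. For such an agent put $F_i=\sum_sF_i^s$. The series $\sum_{s\ge1}2^{6s}\rho_{s-1}^{1/4}$ converges, so
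$$\dim F_i\le C_\alpha\log\log n,\qquad\sum_k\mathrm{dist}\big(a_{ik}(U_i-U_k),F_i\big)<B,$$
where $B$ depends only on $\alpha$.

Apply Lemma 5 to the vectors $a_{ik}(U_i-U_k)$, $k\in\mathcal N_i$, with $q=\lceil4B^2/\epsilon\rceil$. Let $\mathcal O$ consist of $i$ and the selected indices. Then $|\mathcal O|\le C_\alpha(\log\log n+1/\epsilon)$. By (8), (9) and $\mathbf 1\in\mathcal W_{\mathcal O}$, we have $\mathrm{dist}(e_i,\mathcal W_{\mathcal O})^2\le4B^2/q\le\epsilon$. ∎

### A.4 Proof of Theorem 2

Apply Lemma 7 with $d=1$, $g=m+1$ and $\theta=\sqrt\epsilon$, taking a directed cycle for $\Gamma_0$. If $|\mathcal O|\le m$, a function $w\in\mathcal W_{\mathcal O}$ with $\|w\|\le1$ has at most $m/(m+1)<1$ large colors. Thus $w_i^2<\epsilon$ for all $i$, and $\mathcal E(i,\mathcal O)\ge1-\epsilon$.

Since $b\le C\log(m+1)$, the bound (6) gives $\log n\le2^{Cm}\log(1/\epsilon)$. Finally, convert the chain into a network as in Section 2. ∎

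### A.5 Proof of Theorem 3

Choose a prime $p$ with $64\tau\le p\le128\tau$, and put
$$d=p^2+p+1,\qquad g=p,\qquad m=26p\tau,\qquad\theta=\frac{\sqrt\epsilon}{2p}.$$
A *cell* is a copy of the chain of Example 1, with each state colored by its label in $\mathbb Z_d$. Let $\Gamma_0$ consist of the number of cells required in Lemma 7, with their states of color $0$ joined in a directed cycle. Apply that lemma.

Since $p\ge64$, we have $b\le p-2$. Every closed in-neighborhood of the resulting chain therefore has at most $p+2+b+24p\le26p$ elements. The bound (6) gives $\log n\le2^{C\tau^3}\log(1/\epsilon)$.

Let $|\mathcal C|\le\tau$ and $i\notin\mathcal C$, and let $w\in\mathcal W_{\mathcal O_{\mathcal C}}$ have $\|w\|\le1$. Then $|\mathcal O_{\mathcal C}|\le m$, so $w$ has at most $m/g=26\tau$ colors that are $\theta$-large.

Agent $i$ has $p$ in-neighbors in its cell, and at least $p-1$ of them have nonzero color. All transitions out of these states stay within the cell, so only colluders in that cell can hear them. By Example 1, each colluder hears at most one of them. Hence at least $p-1-\tau$ of these states $k$ lie outside $\mathcal O_{\mathcal C}$. At each such $k$, harmonicity reads
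$$w_i=p\,w_k-\sum_{l\in(k+\mathcal D)\setminus\{k,i\}}w_l .$$

Suppose $|w_i|\ge2p\theta$. Then each of the sets $(k+\mathcal D)\setminus\{i\}$ contains a state where $|w|\ge\theta$. These sets are disjoint and lie in one cell, so the states have distinct colors. This gives at least $p-1-\tau>26\tau$ large colors, a contradiction.

Thus $w_i^2<\epsilon$, and $\mathcal E(i,\mathcal O_{\mathcal C})\ge1-\epsilon$. Converting the chain into a network changes neither its graph nor the spaces $\mathcal W_{\mathcal O}$. ∎

### A.6 Proof of Corollary 2

The upper bound on $m^*$ is Theorem 1 with $\alpha=1/2$. In a network with fewer than $16$ agents, one can record all outputs.

If $\mathcal E(i,\mathcal O)\le\epsilon$, replace $i$ in $\mathcal O$, if it is present, by one of its out-neighbors. The resulting coalition excludes $i$ and hears $\mathcal O$. Hence $\tau^*\le m^*$.

Example 2 gives $m^*\ge1/(\epsilon+1/n)\ge1/(2\epsilon)$. Now apply Theorem 2 with parameters $m^*$ and $1/4$. In the resulting network, any $m^*$ outputs leave a residual error of at least $3/4>\epsilon$, so it must have more than $n$ agents. Thus $n<4^{2^{Cm^*}}$, which gives $m^*\ge c\log\log n$. The same argument with Theorem 3 gives $\tau^*\ge c(\log\log n)^{1/3}$. ∎
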